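# Equilibrium Selection for Multi-agent Reinforcement Learning: Sharp Convergence Exponents and an Exact Cooling Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Zardini, Ozdaglar, Shamma and Li introduced an actor–critic method that carries equilibrium-selection rules from normal-form games to finite-horizon stochastic games. Their guarantee is a double limit: the number of iterations tends to infinity, and then the mistake rate $\epsilon$ tends to zero. This leaves two questions open: how long does selection take, and can a single run achieve it? We answer both for every regular learning rule in terms of one number $\Gamma$, the largest depth of a limiting stage game. Selection takes $\epsilon^{-\Gamma}$ iterations up to logarithmic factors. With a mistake rate of order $t^{-\alpha}$, a single run succeeds if $\alpha\Gamma<1$ and fails if $\alpha\Gamma>1$. When the selected outcomes are unique, a run succeeds if and only if $\sum_t\epsilon_t^\Gamma=\infty$. The results persist when transitions are learned from samples. For the Pareto-selecting rule, we also obtain the sharp threshold in discounted general-sum games.

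## 1. Introduction

A stochastic game (SG) usually has many equilibria, so the designer of a learning algorithm needs to know which one will be played. In normal-form games, stochastic stability [2, 3] answers this question. Log-linear learning selects potential maximizers [4], and rules with content and discontent moods select efficient outcomes [5, 6].

Zhang et al. [1] transfer this theory to finite-horizon SGs. They run a normal-form rule at each stage and state, with payoffs supplied by a critic. Their main theorem [1, Theorem 2] describes the support of $\lim_{\epsilon\to0}\lim_{t\to\infty}\pi^{(t)}$. It gives no bound at a finite time, and they list convergence rates and sample complexity as open problems.

For one chain with fixed payoffs, these questions belong to simulated annealing. Hajek [7] found the exact cooling condition, and Tsitsiklis [8] and Connors and Kumar [9] treated general chains with rare transitions; see also [10]. Empirical frequencies are studied in [11, 12], and time-dependent energies in [13, 14]. In normal-form games, Menon and Baras [15] anneal the rule of [5], and [16] gives finite-time bounds for log-linear learning.

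Other work on selection in SGs concerns particular dynamics. Logit-Q learning is asymptotically near-efficient in discounted teams [17]. Kiremitci, Donmez and Sayin [18] prove regret bounds for a scheme that samples entire policies and exchanges one-bit messages. Wang and Wu [19] identify the stochastically stable states of a hypothesis-testing rule. The last two schemes need less information than [1]. None of these works gives a rate or a cooling condition for the framework of [1].

**Our contributions.** We keep the algorithm of [1], including its step size, and allow the mistake rate to depend on time. We prove a finite-time bound whose exponent is optimal in every game, including games with ties. We then determine which cooling schedules select in a single run, down to the borderline case when the selected outcomes are unique. The rules need not be reversible, and the games need not have a potential. For horizon one, our cooling results are essentially classical. The new point is that the same sharp thresholds hold when all stages learn simultaneously, each from random payoffs produced by the later ones.

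## 2. Problem Settings and Preliminaries

### 2.1. The stochastic game model

There are $n$ agents, a finite state space $\mathcal S$, a horizon $H$, and a finite joint action space $\mathcal A=\prod_i\mathcal A_i$ with $|\mathcal A_i|\ge2$. Rewards are $r_{i,h}(s,a)\in[0,1]$ and transitions are $P_h(s'|s,a)$. A policy $\pi_h:\mathcal S\to\Delta(\mathcal A)$ has values
$$Q^\pi_{i,h}=r_{i,h}+P_hV^\pi_{i,h+1},\qquad V^\pi_{i,h}(s)=\sum_a\pi_h(a|s)Q^\pi_{i,h}(s,a),\qquad V^\pi_{i,H+1}=0 .$$
Dropping the index $i$ denotes the vector over agents, so $Q_h^\pi(s,\cdot)$ is a normal-form game.

We use the terminology of [1]. A policy is *Pareto optimal* if it maximizes $\sum_iV_{i,h}^\pi(s)$ for all $h,s$. The SG is a *Markov potential game* (MPG) if there is a common reward whose $Q$-function $\Phi_h^\pi(s,\cdot)$ is an exact potential of $Q_h^\pi(s,\cdot)$ for all $\pi,h,s$. A policy that is optimal for this common reward is *potential maximizing*.

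The norm $\|\cdot\|$ is the maximum norm, and $\asymp$ means equality up to positive constant factors. The constant $C$ may change from line to line.

### 2.2. Informal statement of the main result

Backward induction with a given rule defines a selected policy $\pi^*$. In each stage game $Q_h^{\pi^*}(s,\cdot)$, the time needed to escape the deepest trap is a power of $1/\epsilon$. The largest such power, $\Gamma$, governs the whole algorithm.

| Setting | Zhang et al. [1] | This paper |
|---|---|---|
| Constant $\epsilon$ | limit, no rate | error $O(\epsilon^\theta)+\tilde O((t\epsilon^\Gamma)^{-1/2})$ |
| $\epsilon_t\asymp t^{-\alpha}$ | not treated | threshold $\alpha=1/\Gamma$ |
| General cooling, no ties | not treated | success iff $\sum_t\epsilon_t^\Gamma=\infty$ |
| Discounted SG | not treated | sharp threshold for the Pareto rule |

### 2.3. Equilibrium selection for normal-form games

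A *configuration* $x=(a,\xi)$ consists of a joint action and a hidden variable. Configurations form a finite set $\mathcal X$ of size $N\ge2$. A *learning rule* assigns a Markov kernel $K_q^\epsilon$ on $\mathcal X$ to each game $q\in[0,H]^{n\times|\mathcal A|}$ and each $\epsilon\in(0,\frac12]$. Write $\ell(\epsilon)=\log_2(1/\epsilon)\ge1$.

**Example 1 (Log-linear learning [4]).** There is no hidden variable. A uniformly chosen agent $i$ switches to $a_i'$ with probability proportional to $\epsilon^{-q_i(a_i',a_{-i})}$.

**Example 2 (Pareto rule [5], in the form used in [1]).** Fix $c\ge n$. Each agent is content or discontent. A discontent agent draws a uniform action. A content agent keeps its action with probability $1-\epsilon^c$ and otherwise draws a different one uniformly. A content agent stays content if the joint action is unchanged. In all other cases, agent $i$ becomes content with probability $\epsilon^{d_i(a)}$ and discontent otherwise. Here $a$ is the new joint action, and
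$$d_i(a)=\frac{H+1-q_i(a)}{H+2}$$
rescales payoffs into $(0,1)$. All draws are independent.

Suppose $K_q^\epsilon(x,y)\asymp\epsilon^{R(x,y)}$, with *resistance* $R=\infty$ for impossible moves. The *stochastic potential* $\gamma(x)$ is the least total resistance of a spanning tree directed toward $x$. Two kernels are *$\Lambda$-comparable* if $\Lambda^{-1}K\le K'\le\Lambda K$ entrywise.

**Definition 1 (Regularity).** The rule is *regular at $q$* if the following hold.

- **(R1)** $K_q^\epsilon$ is irreducible. For some $\theta>0$, each entry either vanishes identically or equals $\kappa(x,y)\epsilon^{R(x,y)}(1+O(\epsilon^\theta))$ with $\kappa(x,y)>0$.
- **(R2)** There are $L$ and a neighborhood $\mathcal O$ of $q$ such that, for $q',q''\in\mathcal O$ and all $\epsilon',\epsilon''$, the kernels $K_{q'}^{\epsilon'}$ and $K_{q''}^{\epsilon''}$ are $\Lambda$-comparable with
$$\log_2\Lambda=L\big(\ell(\epsilon')\|q'-q''\|+|\ell(\epsilon')-\ell(\epsilon'')|\big).$$
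- **(R3)** Some minimizer $g$ of $\gamma$ has $R(g,g)=0$.

Both examples are regular at every $q$ (Appendix B).

Put $U=\gamma-\min\gamma$, and let $\pi_q^\epsilon$ be the stationary law of $K_q^\epsilon$. By the tree formula (Appendix E), there is a law $\pi_q^0$ with support exactly $\{U=0\}$ such that, after decreasing $\theta$,
$$\pi_q^\epsilon(x)\asymp\epsilon^{U(x)},\qquad\|\pi_q^\epsilon-\pi_q^0\|_1\le C\epsilon^\theta. \tag{1}$$

The next definition is a cut form of the critical depth of annealing theory [7, 10].

**Definition 2 (Depth).** For $\emptyset\ne B\subsetneq\mathcal X$, let
$$U(B)=\min_{x\in B}U(x),\qquad J(B)=\min_{x\in B,\,y\notin B}\,[U(x)+R(x,y)].$$
The *depth* of $q$ is $\Gamma(q)=\max\{J(B)-U(B):B\ne\emptyset,\ g\notin B\}\ge0$.

The stationary flow out of $B$ has order $\epsilon^{J(B)}$ and equals the flow into $B$. Hence
$$J(B)=J(B^c). \tag{2}$$
It follows that $\Gamma(q)=\max_B[J(B)-\max\{U(B),U(B^c)\}]$, which does not depend on the minimizer $g$.

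## 3. Equilibrium selection for stochastic games: rates and cooling

Fix a nonincreasing schedule $\epsilon_t\in(0,\frac12]$, and let $\ell_t=\ell(\epsilon_t)$. For a constant schedule, the following is Algorithm 1 of [1].

**Algorithm 1.** Start from arbitrary configurations $X_h^{(0)}(s)$. Set $V_h^{(0)}=0$, $Q_h^{(0)}=r_h$, and $V_{H+1}^{(t)}=0$ for all $t$. For $t=0,1,\dots$, for $h=H,\dots,1$, and for every $s$, perform two steps.

1. *Actor.* Using independent randomness, move $X_h^{(t)}(s)=(a_h^{(t)}(s),\xi_h^{(t)}(s))$ to $X_h^{(t+1)}(s)$ by the kernel $K_q^{\epsilon_t}$ with $q=Q_h^{(t)}(s,\cdot)$.
2. *Critic.* Set
$$V_h^{(t+1)}(s)=\tfrac t{t+1}V_h^{(t)}(s)+\tfrac1{t+1}Q_h^{(t)}(s,a_h^{(t)}(s)),\qquad Q_h^{(t+1)}=r_h+P_hV_{h+1}^{(t+1)}.$$

**Definition 3 (Selected policy).** Starting from $V_{H+1}^*=0$, define backward in $h$
$$Q_h^*=r_h+P_hV_{h+1}^*,\qquad\pi_h^*(\cdot|s)=\pi^0_{Q_h^*(s,\cdot)},\qquad V_h^*(s)=\sum_{a,\xi}\pi_h^*(a,\xi|s)Q_h^*(s,a).$$
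Let $\Gamma_h(s)=\Gamma(Q_h^*(s,\cdot))$ and $\Gamma=\max_{h,s}\Gamma_h(s)$.

**Assumption 1.** The rule is regular at each game $Q_h^*(s,\cdot)$ met in this recursion.

We identify $\pi^*$ with its action marginal when it is used as a policy. Then $Q^*=Q^{\pi^*}$, and the support of $\pi_h^*(\cdot|s)$ is exactly the set of minimizers of the stochastic potential of $Q_h^{\pi^*}(s,\cdot)$.

Let $\pi_h^{(t)}(\cdot|s)$ be the law of $X_h^{(t)}(s)$, and let $\bar\pi_h^{(t)}(\cdot|s)$ be its empirical distribution over iterations $0,\dots,t-1$. The algorithm *selects $\pi^*$* if $\pi^{(t)}\to\pi^*$ and, almost surely, $\bar\pi^{(t)}\to\pi^*$.

**Theorem 1.** *Under Assumption 1, the following hold for every initialization.*

**(a) Rate.** *Suppose $(t+1)^\alpha\epsilon_t$ is nondecreasing for some $\alpha\ge0$; this includes constant schedules. There are $C,\theta>0$, depending only on the game, the rule and $\alpha$, such that for all $t\ge1$, $h$ and $s$,*
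$$\|\pi_h^{(t)}(\cdot|s)-\pi_h^*(\cdot|s)\|_1+\mathbb E\|\bar\pi_h^{(t)}(\cdot|s)-\pi_h^*(\cdot|s)\|_1+\mathbb E\|Q_h^{(t)}-Q_h^*\|\le C\Big(\epsilon_t^\theta+\frac{\ell_t^H}{\sqrt{t\epsilon_t^\Gamma}}\Big). \tag{3}$$

**(b) Threshold.** *Let $\epsilon_t=\epsilon_0(t+1)^{-\alpha}$ with $\alpha>0$. The algorithm selects $\pi^*$ if $\alpha\Gamma<1$, and does not if $\alpha\Gamma>1$.*

**(c) Exact criterion.** *Suppose every $\pi_h^*(\cdot|s)$ is a point mass. Let $\epsilon_t\downarrow0$ be any schedule with $\ell_t=t^{o(1)}$. Then the algorithm selects $\pi^*$ if and only if*
$$\sum_t\epsilon_t^\Gamma=\infty .$$

For constant $\epsilon$, letting $t\to\infty$ and then $\epsilon\to0$ in (3) recovers the selection statement of [1, Theorem 2]. Moreover, error $C\epsilon^\theta+\delta$ is reached after $O(\epsilon^{-\Gamma}\ell(\epsilon)^{2H}\delta^{-2})$ iterations.

The depth is explicit in both examples.

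**Corollary 1.** *For log-linear learning, Theorem 1 applies to every SG. In an MPG, $\pi^*$ is potential maximizing, and $\Gamma_h(s)$ is the least $d\ge0$ with the following property: from every $a$, each maximizer of $\Phi_h^{\pi^*}(s,\cdot)$ can be reached by unilateral moves along which the potential stays at or above $\Phi_h^{\pi^*}(s,a)-d$.*

**Corollary 2.** *For the Pareto rule, Theorem 1 applies to every SG, $\pi^*$ is Pareto optimal, and $\Gamma=c$. In particular, any fixed $\alpha\in(0,1/c)$ selects a Pareto optimal policy in all general-sum SGs.*

**Remark 1 (Sharpness).** In no game can $\Gamma$ in (3) be replaced by some $\Gamma'<\Gamma$. Otherwise a schedule with $\alpha\Gamma'<1<\alpha\Gamma$ would select $\pi^*$, contradicting (b).

At constant $\epsilon$, even an exact critic would not lower the exponent. Give an actor of depth $\Gamma$ its true game $q$, and start it from $\pi_q^\epsilon$ conditioned on a set $B$ that attains the depth. Its law is always at most $\pi_q^\epsilon/\pi_q^\epsilon(B)$. It therefore reaches $g$ within $t$ steps with probability at most $Ct\epsilon^\Gamma$.

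**Remark 2 (The assumptions).** Regularity strengthens the ergodicity and resistance assumptions of [1], and some strengthening is needed for $\pi^*$ to exist. A two-configuration chain with flip probabilities $1/4$ and $(2+\sin\ell(\epsilon))/8$ satisfies those assumptions, but its stationary law has no limit. We do not verify regularity for the rule of [6], whose kernel jumps at payoff ties.

Uniqueness cannot be dropped from (c). For two configurations with flip probability $\epsilon$, we have $\Gamma=1$. With $\epsilon_t=1/(t+2)$, almost surely infinitely many blocks $[2^k,2^{k+1})$ contain no flip. The frequencies then do not converge to $(\frac12,\frac12)$.

**Sample-based algorithm.** Fix $\rho\in(0,1]$. Suppose that by iteration $t$ the agents have played $\lfloor t^\rho\rfloor$ independent episodes with uniformly random actions, independently of the actors. As in [1], assume that rewards are known and every state is reachable at every stage. Let $\hat P^{(t)}$ be the empirical transition kernel, chosen arbitrarily where there are no data. In computing $Q^{(t)}$, replace $P$ by $\tilde P^{(t)}=\frac1{t+1}\sum_{u\le t}\hat P^{(u)}$. This differs from the sample-based algorithm of [1], which collects data on-policy.

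**Theorem 2.** *Theorem 1 holds for this algorithm, with $C\ell_t^Ht^{-\rho/2}$ added to the right side of (3). For $\rho=1$, the bound (3) is unchanged apart from its constant.*

**Discounted games.** Now let $r$ and $P$ be stationary, with discount factor $\beta<1$. Use one actor per state, the same averaging step for $V$, and $Q^{(t)}=r+\beta PV^{(t)}$. In Example 2, replace $H$ by $1/(1-\beta)$. Call a joint action *optimal at $s$* if it is optimal in the discounted decision problem with reward $\sum_ir_i$.

**Theorem 3.** *Run the Pareto rule in any discounted general-sum SG, with $\epsilon_t=\epsilon_0(t+1)^{-\alpha}$. If $0<\alpha<1/c$, then $\Pr(a^{(t)}(s)\text{ is optimal at }s)\to1$ for every $s$. If $\alpha>1/c$, this fails at every state that has a nonoptimal action.*

## 4. Proof sketches for Theorem 1

**Key technical challenge: the critic's error enters the exponents.** An error $e$ in the critic can multiply a transition probability by $\epsilon^{\pm Le}$. Convergence of the critic is therefore not enough at the borderline. We need $e\log(1/\epsilon)$ to stay bounded. Even then, the kernels are known only up to constant factors that change at every step. We use estimates for hitting times and one-time marginals that tolerate all such changes (Lemmas 4 and 5).

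**To gain intuition: two stages.** The last-stage actors face fixed games. Their empirical frequencies, and hence the first-stage critic, have error about $b=\epsilon^\theta+(t\epsilon^\Gamma)^{-1/2}$. Once $b\log(1/\epsilon)$ is small, the first-stage kernels are comparable to the ideal ones. They then mix in time $O(\epsilon^{-\Gamma})$, and their stationary laws are within $O(b\log(1/\epsilon))$ of $\pi^*$. Each further stage costs only one more logarithm.

**Extension to arbitrary schedules.** We separate two cases. If $\sum_t\epsilon_t^{\Gamma+2}=\infty$, cooling is slow enough to absorb any vanishing error in the exponents. Otherwise $\epsilon_t$ decays at least polynomially. We show that the critic then converges at a polynomial rate almost surely, so $e\log(1/\epsilon)\to0$. The argument repeats at the preceding stage.

## 5. Case study: a two-stage treasure game

Consider the identical-interest example from the appendix of [1], under log-linear learning. At stage 1, only $(0,0)$ is rewarded, with reward 1. The action $(0,0)$ leads to state $A$, the action $(1,1)$ leads to $B$, and the other actions lead to $O$. The limiting stage games are
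$$Q_2^*(A)=\begin{pmatrix}\frac12&0\\0&0\end{pmatrix},\quad Q_2^*(O)=\begin{pmatrix}1&0\\0&0\end{pmatrix},\quad Q_2^*(B)=\begin{pmatrix}1&0\\0&2\end{pmatrix},\quad Q_1^*=\begin{pmatrix}\frac32&1\\1&2\end{pmatrix}.$$
The reward range $[0,2]$ causes no difficulty, since halving rewards and squaring $\epsilon$ leaves the dynamics unchanged.

By Corollary 1, the depths are $0$, $0$, $1$ and $\frac12$, so $\Gamma=1$. Take $\epsilon_t=1/((t+2)\log_2^p(t+2))$ with $p\ge0$. Theorem 1(c) shows that the optimal policy is selected exactly when $p\le1$.

## 6. Conclusions

The deepest limiting stage game determines both the time scale of the framework of [1] and its admissible cooling schedules. Our constants depend on the game, and we do not claim polynomial dependence on $H$. That would require a different critic step size. Indeed, the largest entry of $V$ grows by at most $1/(t+1)$ per iteration, so values of order $H$ take $e^{\Omega(H)}$ iterations to appear. Discounted games under general rules remain open.

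## Appendix A. Proof of Theorem 1

We first state three lemmas about a single actor, proved in Appendix C. In each, the rule is regular at $q$, the sequence $q_t$ is deterministic, $e_t=\|q_t-q\|$, and $X_t$ is a Markov chain with kernels $K_t=K_{q_t}^{\epsilon_t}$.

**Lemma 1 (Tracking).** *Let the schedule be as in Theorem 1(a), let $\Gamma\ge\Gamma(q)$, and suppose $\|q_{t+1}-q_t\|\le3H/(t+1)$. With $\theta$ as in (1), put*
$$m_t=\epsilon_t^{-\Gamma},\qquad b_t=\epsilon_t^\theta+\sqrt{m_t/(t+1)},\qquad\delta_t=\ell_t(e_t+b_t).$$
*The law $\mu_t$ of $X_t$ and the empirical distribution $\bar\mu_t$ satisfy*
$$\|\mu_t-\pi_q^0\|_1\le C\delta_t,\qquad\mathbb E\|\bar\mu_t-\pi_q^0\|_1\le Cb_t+\frac Ct\sum_{u<t}\delta_u,$$
*where $C$ depends only on the rule, $q$, $H$ and $\alpha$.*

**Lemma 2 (Cooling).** *Let $\epsilon_t\downarrow0$ and $e_t\to0$, and suppose $\Delta=\min_{x\ne g}U(x)>0$. Assume either*

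1. *$\sum_t\epsilon_t^{\Gamma(q)+2}=\infty$, or*
2. *$\sum_t\epsilon_t^{\Gamma(q)}=\infty$ and $\sup_t\ell_te_t<\infty$.*

*Then $\Pr(X_t=g)\to1$, and almost surely $\sum_{u<t}\mathbf 1\{X_u\ne g\}=O(\sum_{u<t}\epsilon_u^{\Delta/4})$.*

**Lemma 3 (Trapping).** *Let $\epsilon_t\downarrow0$ and $e_t\to0$. Assume either*

1. *$\sum_t\epsilon_t^{\Gamma'}<\infty$ for some $\Gamma'<\Gamma(q)$, or*
2. *$\sum_t\epsilon_t^{\Gamma(q)}<\infty$ and $\sup_t\ell_te_t<\infty$.*

*Then, with positive probability, $g$ is visited only finitely often.*

*Proof of Theorem 1.* All critic entries lie in $[0,H]$ and change by at most $H/(t+1)$ at step $t$. Let $e_h(t)=\|Q_h^{(t)}-Q_h^*\|$. Since $V_h^{(t)}(s)=\frac1t\sum_{u<t}Q_h^{(u)}(s,a_h^{(u)}(s))$, we have
$$e_H\equiv0,\qquad e_{h-1}(t)\le\frac1t\sum_{u<t}e_h(u)+H\max_s\|\bar\pi_h^{(t)}(\cdot|s)-\pi_h^*(\cdot|s)\|_1. \tag{4}$$
The whole sequence $(Q_h^{(t)})_t$ is determined by the randomness of the actors at stages later than $h$. Conditionally on that randomness, each stage-$h$ actor is a chain of the kind treated in the lemmas. We always apply them under this conditioning.

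**(a)** Decrease $\theta$ so that $\alpha\theta\le\frac12$. For $u\le t$, we then have $\ell_u\le\ell_t$ and $b_u\le b_t\sqrt{(t+1)/(u+1)}$. Hence $\frac1t\sum_{u<t}b_u\le3b_t$.

We claim that $\mathbb Ee_h(t)\le C\ell_t^{H-h}b_t$. This is clear for $h=H$, and also for $t=0$ because $b_0\ge1$. If it holds at stage $h$, Lemma 1 bounds the first two terms of (3) at that stage by $C\ell_t^{H-h+1}b_t$. Then (4) gives the claim at stage $h-1$. Finally, $\ell_t^H\epsilon_t^\theta\le C\epsilon_t^{\theta/2}$, so (3) follows after renaming $\theta$.

**(b)** If $\alpha\Gamma<1$, the right side of (3) is $O(t^{-\omega})$ for some $\omega>0$, so the laws converge. Along $t_k=k^m$, with an integer $m>1/\omega$, the expected empirical errors are summable. These errors therefore tend to zero almost surely. For $t_k\le t<t_{k+1}$, each empirical distribution is within $2(t-t_k)/t\to0$ of its value at $t_k$. This proves selection.

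Now let $\alpha\Gamma>1$, and suppose the algorithm selects $\pi^*$. By (4), every $e_h(t)\to0$ almost surely. Apply case 1 of Lemma 3 to an actor of depth $\Gamma$, with $1/\alpha<\Gamma'<\Gamma$. With positive probability its frequency of $g$ tends to zero. This contradicts $\pi_h^*(g|s)>0$.

**(c)** Call the schedule *slow* if $\sum_t\epsilon_t^{\Gamma+2}=\infty$, and *fast* otherwise. By monotonicity, a fast schedule satisfies $\epsilon_t=O(t^{-1/(\Gamma+2)})$. Consider the following statement.

> $S_h$: almost surely $e_h(t)\to0$, and if the schedule is fast, $e_h(t)=O(t^{-\omega})$ for some $\omega\in(0,1)$.

The statement $S_H$ holds. For a fast schedule, $S_h$ implies $\ell_te_h(t)\to0$, because $\ell_t=t^{o(1)}$.

Suppose $S_h$ holds and $\sum_t\epsilon_t^{\Gamma_h(s)}=\infty$ for all $s$. Lemma 2 applies to every stage-$h$ actor, by case 1 for a slow schedule and by case 2 for a fast one. Their laws converge to $\pi_h^*$, and their empirical errors are almost surely $O(\frac1t\sum_{u<t}\epsilon_u^{\Delta/4})$. This quantity tends to zero, at a polynomial rate if the schedule is fast. By (4), $S_{h-1}$ holds.

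If $\sum_t\epsilon_t^\Gamma=\infty$, this induction passes through all stages and proves selection.

If $\sum_t\epsilon_t^\Gamma<\infty$, the schedule is fast. Take the largest $h$ for which some $s$ has $\sum_t\epsilon_t^{\Gamma_h(s)}<\infty$. The induction gives $S_h$, so case 2 of Lemma 3 applies at $(h,s)$. Neither the law nor, with positive probability, the empirical distribution of this actor converges to $\pi_h^*(\cdot|s)$. ∎

## Appendix B. Proof of Corollaries 1 and 2

*Proof of Corollary 1.* Irreducibility and the expansion (R1) follow from the softmax formula. The logarithm of a softmax probability is Lipschitz in $\ell(\epsilon)q$, and sums preserve comparability. This gives (R2).

For (R3), start at a point of $\{U=0\}$ and let agent 1 move to a best response $g$. This move has zero resistance, so stationarity and (1) give $U(g)=0$. Agent 1 can then repeat its action at zero resistance, so $R(g,g)=0$.

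In a game with potential $\phi$, detailed balance gives $\pi_q^\epsilon(a)\propto\epsilon^{-\phi(a)}$. Thus $U=\max\phi-\phi$. In an MPG, $\pi_h^*(\cdot|s)$ is therefore supported on maximizers of $\Phi_h^{\pi^*}(s,\cdot)$. This is the Bellman optimality condition.

To compute the depth, consider a move of agent $i$ from $a\in B$ to $a'\notin B$. Let $a''$ be the profile obtained when $i$ best responds to $a_{-i}$. Then
$$U(a)+R(a,a')=U(a)+U(a')-U(a'')\ge\max\{U(a),U(a')\}.$$
One of the moves $a\to a''$ and $a''\to a'$ also leaves $B$. The corresponding value of $U+R$ is $U(a)$ or $U(a')$, respectively. Hence $J(B)$ is the minimum of $\max\{U(a),U(a')\}$ over moves leaving $B$.

For $a\ne g$, let $E(a)$ be the least possible maximum of $U$ along a path from $a$ to $g$. Every such path leaves every set $B$ with $a\in B$ and $g\notin B$, so $J(B)\le E(a)$. Equality holds when $B$ consists of $a$ and the points reachable from it along paths with $U<E(a)$. Therefore $\Gamma(q)=\max_{a\ne g}[E(a)-U(a)]$, as claimed. ∎

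*Proof of Corollary 2.* In one step the chain can reach any configuration with a different joint action, so it is irreducible. Each positive kernel entry is a product of constants and factors $\epsilon^d$ or $1-\epsilon^d$, where $d$ is $c$ or some $d_i(a)$. Since $d\ge1/(H+2)$, the logarithm of each factor is Lipschitz in $\ell(\epsilon)d$. This proves (R1) and (R2). Moreover, (R2) holds on the whole payoff cube, and all comparison constants below are uniform in $q$.

Let $d_\xi(a)$ be the sum of $d_i(a)$ over the agents who are content in $\xi$. Write $\mathbf C$ and $\mathbf D$ for the all-content and all-discontent moods, and put $d^*=\min_ad_{\mathbf C}(a)<n\le c$. Let $m$ be the stationary probability that the joint action changes in one step. We claim that
$$\pi_q^\epsilon(a,\xi)\asymp m\epsilon^{d_\xi(a)}\quad(\xi\ne\mathbf C),\qquad\pi_q^\epsilon(a,\mathbf C)\asymp m\epsilon^{d_{\mathbf C}(a)-c}.$$

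The probability of leaving $(a,\xi)$ is at least $\frac12$ if $\xi\ne\mathbf C$, and has order $\epsilon^c$ if $\xi=\mathbf C$. After a change of action, all agents become discontent with probability bounded below. Thus the mood $\mathbf D$ has stationary mass at least $m/C$. From that mood, the chain moves to $(a,\xi)$ with probability of order $\epsilon^{d_\xi(a)}$. Stationarity now gives the lower bounds.

For the upper bounds, induct on the number of content agents. The flow into $(a,\xi)$ through a change of action is at most $m\epsilon^{d_\xi(a)}$. All remaining flow from other configurations comes from some $(a,\xi')$ with a strictly smaller content set. Each such flow is at most
$$\pi_q^\epsilon(a,\xi')\,\epsilon^{d_\xi(a)-d_{\xi'}(a)}\le Cm\epsilon^{d_\xi(a)}.$$
Equating inflow and outflow proves the claim. Consequently
$$U(a,\mathbf C)=d_{\mathbf C}(a)-d^*,\qquad U(a,\xi)=c-d^*+d_\xi(a)>0\quad(\xi\ne\mathbf C). \tag{5}$$
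The minimizers are the all-content configurations that maximize $\sum_iq_i(a)$. They satisfy (R3), and backward induction shows that $\pi^*$ is Pareto optimal.

A singleton $B=\{(a,\mathbf C)\}$ not containing $g$ has $J(B)-U(B)=c$. Conversely, take any nonempty $B$ with $g\notin B$, and let $x$ minimize $U$ on $B$. There is a path $x\to(a',\mathbf D)\to g$ whose first move has resistance at most $c$. By (5), its second move has $U+R=c$. One of these moves leaves $B$, so $J(B)\le U(B)+c$. Hence $\Gamma(q)=c$. ∎

## Appendix C. Proof of Lemmas 1, 2 and 3

We use Lemmas 4–6 from Appendix E.

*Proof of Lemma 1.* Call $t$ *good* if $\delta_t\le\eta$, for a sufficiently small constant $\eta$. The first bound is trivial at other times.

Fix a good $t$ and put $w=\lceil\sqrt{(t+1)m_t}\rceil$. Then $w\le2(t+1)b_t\le t/2$. For $u\in[t-w,t]$,
$$e_u\le e_t+Cb_t,\qquad\ell_te_u\le C\eta,\qquad0\le\ell_t-\ell_u\le\alpha .$$
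Thus $q_u\in\mathcal O$, and $K_u$ is $\Lambda$-comparable to $K=K_q^{\epsilon_t}$ for a constant $\Lambda$.

On this window, two independent copies of the chain form a $\Lambda^2$-perturbation of $K\otimes K$. Let $\mathsf d$ denote the largest total variation distance between two rows of a kernel. Lemmas 4 and 6 and the coupling inequality give
$$\mathsf d(K_v\cdots K_{t-1})\le2^{1-\min(t-v,w)/(Cm_t)}\qquad(0\le v\le t). \tag{6}$$
For $v<t-w$, we used the fact that additional factors cannot increase $\mathsf d$. Also,
$$2^{-w/(Cm_t)}\le C(m_t/w)^2\le Cm_t/(t+1). \tag{7}$$

Let $\pi_u$ be the stationary law of $K_u$. By (R2), (1) and the comparison principle of Appendix E,
$$\|\pi_{u+1}-\pi_u\|_1\le\frac{C\ell_t}{t+1}\quad(t-w\le u<t),\qquad\|\pi_t-\pi_q^0\|_1\le C(\ell_te_t+\epsilon_t^\theta).$$
Telescoping gives
$$\mu_t-\pi_t=(\mu_{t-w}-\pi_{t-w})K_{t-w}\cdots K_{t-1}+\sum_{u=t-w}^{t-1}(\pi_u-\pi_{u+1})K_{u+1}\cdots K_{t-1}.$$
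By (6) and (7), its $\ell_1$ norm is at most $C\ell_tm_t/(t+1)\le C\ell_tb_t$. This proves the first bound.

For the second bound, fix $x$. The covariance of $\mathbf 1\{X_v=x\}$ and $\mathbf 1\{X_t=x\}$ is bounded in absolute value by the left side of (6). For good $t$, these bounds sum over $v\le t$ to at most $Cm_t$, by (7). Since $m_u$ is nondecreasing, every $t\ge1$ satisfies
$$\operatorname{Var}\Big(\sum_{u<t,\ u\text{ good}}\mathbf 1\{X_u=x\}\Big)\le Ctm_t .$$
The fluctuations at good times therefore contribute at most $Cb_t$ to the expected empirical error. The bias at a good time $u$ contributes at most $C\delta_u/t$. Any other time $u$ contributes at most $2/t\le2\delta_u/(\eta t)$. ∎

For the other two lemmas, we divide time into phases on which $\epsilon_t$ is nearly constant, as in [8]. Let $T_j=\min\{t:\ell_t\ge j\}$ and $I_j=[T_j,T_{j+1})$, which may be empty. Since $e_t\to0$, (R2) shows that for large $j$ all kernels in phase $j$ are $\Lambda_j$-comparable to $K_q^{2^{-j}}$, with $\Lambda_j=2^{o(j)}$. If $\sup_t\ell_te_t<\infty$, we may take $\Lambda_j$ bounded. Lemma 5 gives
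$$\Pr(X_t=x\mid X_u=z)\le C\Lambda_j^p\,2^{-j(U(x)-U(z))}\qquad(T_j\le u\le t\le T_{j+1}). \tag{8}$$

*Proof of Lemma 2.* Write $\Gamma=\Gamma(q)$. By Lemma 6, for large $j$ we may apply Lemma 4 in phase $j$ with target $g$ and $M_j=2^{j(\Gamma+1/2)}$.

*Step 1: $g$ is almost surely visited infinitely often.* In case 1, infinitely many phases have $|I_j|\ge2^{j(\Gamma+1)}$. By Lemma 4, the probability of missing $g$ in such a phase tends to zero. This proves the assertion in case 1.

In case 2, we adapt the order-balance argument of Connors and Kumar [9]. Fix a large $t_0$, so that $K_t(x,y)\asymp\epsilon_t^{R(x,y)}$ for $t\ge t_0$. Let
$$\nu_t(x)=\Pr(X_t=x,\ \text{no visit to }g\text{ in }[t_0,t]).$$
Suppose $\nu_t(\mathcal X)$ has a positive limit. Then some $y$ has $\sum_t\nu_t(y)\epsilon_t^\Gamma=\infty$. Put $\lambda=\Gamma+U(y)$ and
$$B=\Big\{x:\sum_t\nu_t(x)\epsilon_t^{\lambda-U(x)}=\infty\Big\}.$$
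We have $y\in B$ and $g\notin B$, so $\sigma=\lambda-J(B)\ge0$ by Definition 2.

Let $F_t^{\rm out}$ and $F_t^{\rm in}$ be the sums of $\nu_t(x)K_t(x,x')$ over moves leaving and entering $B$. Their difference is $\nu_t(B)-\nu_{t+1}(B)$. Since $\epsilon_t^\sigma$ is nonincreasing, telescoping gives
$$\sum_{t=t_0}^T\epsilon_t^\sigma(F_t^{\rm out}-F_t^{\rm in})\le1\qquad\text{for all }T. \tag{9}$$
A move attaining $J(B)$ has $x\in B$ and $\sigma+R(x,x')=\lambda-U(x)$. Hence $\sum_t\epsilon_t^\sigma F_t^{\rm out}=\infty$. By (2), every entering move has $\sigma+R(x,x')\ge\lambda-U(x)$, with $x\notin B$. Hence $\sum_t\epsilon_t^\sigma F_t^{\rm in}<\infty$. This contradicts (9).

*Step 2: the law converges.* For large $j$, (8) gives
$$\Pr(X_t\ne g\mid X_u=g)\le2^{-j\Delta/2}\qquad(T_j\le u\le t\le T_{j+1}).$$
Apply this from the first visit to $g$ after $T_j$, and then from each later phase boundary. By Step 1,
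$$\limsup_t\Pr(X_t\ne g)\le\sum_{k\ge j}2^{-k\Delta/2}.$$
The same sum bounds the probability that the chain is away from $g$ at some boundary after that first visit. Letting $j\to\infty$ shows that $\Pr(X_t=g)\to1$, and that almost surely $X_{T_j}=g$ for all large $j$.

*Step 3: time spent away from $g$.* Start at $g$ at time $T_j$. For this step only, continue the chain with $K_q^{2^{-j}}$ after $T_{j+1}$. Let $\zeta_k$ be the number of steps spent away from $g$ between its $k$th and $(k+1)$st visits.

Given the past up to the $k$th visit, Lemma 4 and Kac's return-time formula bound the mean of $\zeta_k$ by
$$\Lambda_j^{2N+1}\big(1/\pi_q^{2^{-j}}(g)-1\big)\le2^{-j\Delta/2}$$
for large $j$. By Markov's inequality and Lemma 4, the conditional probability of $\zeta_k\ge m$ is at most
$$\min\{2^{-j\Delta/2}/m,\ 2^{1-(m-1)/(3M_j)}\}\qquad(m\ge1).$$
We may therefore couple the $\zeta_k$ below i.i.d. variables $\zeta_k'$ having this tail. Splitting the tail sum at $m=2^{j(\Gamma+1)}$ gives $\mathbb E\zeta_1'=O(j2^{-j\Delta/2})$.

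The averages of the $\zeta_k'$ form a nonnegative backward martingale. Doob's maximal inequality yields
$$\Pr\Big(\sup_k\frac{\zeta_1+\dots+\zeta_k}k>2^{-j\Delta/4}\Big)=O(j2^{-j\Delta/4}).$$
These probabilities are summable. By Borel–Cantelli and Step 2, almost surely for all large $j$ and all $t\in[T_j,T_{j+1}]$,
$$\sum_{T_j\le u<t}\mathbf 1\{X_u\ne g\}\le(t-T_j)2^{-j\Delta/4}.$$
Here we used that at most $t-T_j$ visits to $g$ occur in $[T_j,t)$. Since $2^{-j}\le2\epsilon_u$ on $I_j$, summing over phases completes the proof. ∎

*Proof of Lemma 3.* Let $B$ attain the depth, with $g\notin B$, and let $B_0$ be the set of minimizers of $U$ on $B$. Choose $\Delta'>0$ such that $U\ge U(B)+\Delta'$ on $B\setminus B_0$.

Start from $B_0$ at some time in phase $j$. By (8), the probability of a move out of $B$ at any given step in the rest of the phase is at most $C\Lambda_j^{p+1}2^{-j\Gamma(q)}$. The probability of leaving $B$ during the phase, or ending it in $B\setminus B_0$, is therefore at most
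$$C\Lambda_j^{p+1}\big(|I_j|2^{-j\Gamma(q)}+2^{-j\Delta'}\big).$$
These bounds are summable, in case 1 because $\Lambda_j=2^{o(j)}$ and in case 2 because $\Lambda_j$ is bounded.

Choose a large $j_0$ so that their tail sum is less than one. After $T_{j_0}$, all kernels have the same irreducible support, so the chain reaches $B_0$ with positive probability. It then stays in $B$ forever with positive probability. ∎

## Appendix D. Sample-based and discounted algorithms

*Proof of Theorem 2.* Each triple $(h,s,a)$ occurs in an episode with probability at least some $p_0>0$. By Hoeffding's inequality, it occurs at least $p_0k/2$ times in $k$ episodes, except with probability at most $e^{-p_0^2k/2}$. Given its count, the observed successors are i.i.d. with law $P_h(\cdot|s,a)$.

A second application of Hoeffding's inequality shows that the empirical kernel has expected error $O(k^{-1/2})$. By Borel–Cantelli, its error is almost surely $O(k^{-1/3})$. After averaging, the largest $\ell_1$ row error $\sigma_t$ of $\tilde P^{(t)}$ satisfies
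$$\mathbb E\sigma_t\le C(t+1)^{-\rho/2},\qquad\sigma_t=O(t^{-\rho/3})\ \text{almost surely}.$$

Rows of $\tilde P^{(t)}$ change by at most $2/(t+1)$ per step, so the critic changes by at most $3H/(t+1)$. Condition on the episodes as well as on the later actors. Then Lemmas 1–3 still apply, and (4) gains the term $H\sigma_t$.

In (a), run the induction with $b_t+(t+1)^{-\rho/2}$ in place of $b_t$. This sequence has the same averaging property. Parts (b) and (c) follow as before, because $\sigma_t$ decays polynomially both in mean and almost surely. ∎

*Proof of Theorem 3.* We freeze the critic over a window, a device also used in [17]. The critic now depends on the actor's own past, but Lemmas 4 and 5 allow such dependence.

Write $H=1/(1-\beta)$. The critic stays in $[0,H]$ and moves by $O(1/t)$ per step. Let $\alpha c<1$ and $w=\lceil t^{(1+\alpha c)/2}\rceil$. Then $w\epsilon_t^c\to\infty$ and $\ell_tw/t\to0$.

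Condition on the history $\mathcal F_{t-w}$, and put $q=Q^{(t-w)}(s,\cdot)$. On $[t-w,t]$, the actor at $s$ is a $\Lambda$-perturbation of $K_q^{\epsilon_t}$ for a constant $\Lambda$. By Lemmas 4 and 6, it hits a minimizer of $U$ during this window with probability $1-o(1)$. Applying Lemma 5 from that hitting time gives
$$\Pr(X^{(t)}(s)=x\mid\mathcal F_{t-w})\le o(1)+C\epsilon_t^{U(x)} .$$
By Appendix B, this estimate is uniform in $q$. By (5),
$$U(a,\xi)\ge\frac1{H+2}\min\Big\{n,\ \max_{a'}\sum_iq_i(a')-\sum_iq_i(a)\Big\}.$$
Put $W_t=\sum_iQ_i^{(t)}$. Since $\|W_t-W_{t-w}\|\to0$, the bounded quantity
$$\chi_t=\max_s\big[\max_aW_t(s,a)-W_t(s,a^{(t)}(s))\big]$$
tends to zero in probability, and hence in mean.

Let $v^*$ be the optimal welfare value, and put $z_t=\mathbb E\|\sum_iV_i^{(t)}-v^*\|$. Contraction of the Bellman optimality operator gives
$$z_{t+1}\le\Big(1-\frac{1-\beta}{t+1}\Big)z_t+\frac{\mathbb E\chi_t}{t+1}.$$
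Thus $z_t\to0$, and $W_t$ converges in probability to the optimal welfare $Q$-function. Together with $\chi_t\to0$, this proves the first assertion.

Now let $\alpha c>1$, and let $a$ be nonoptimal at $s$. The actor is at $(a,\mathbf C)$ at time 2 with positive probability. It then stays there forever with probability $\prod_{t\ge2}(1-\epsilon_t^c)^n>0$. ∎

## Appendix E. Auxiliaries

**Forest formulas.** Let $K$ be a kernel on $N$ points. Let $B$ be accessible from every point, with hitting time $\tau_B\ge0$. For $W=B^c$, write $K^W$ for the restriction of $K$ to $W$, and put $G^W=(I-K^W)^{-1}$. Then $\mathbb E_x^K\tau_B=\sum_yG^W(x,y)$ for $x\in W$.

Let $Z(B)$ be the sum, over spanning forests directed toward the root set $B$, of the products of their edge probabilities. The Freidlin–Wentzell formulas [20, Chapter 6; 10] state that
$$G^W(x,y)=\frac{Z_{xy}(B\cup\{y\})}{Z(B)},\qquad\pi(x)=\frac{Z(\{x\})}{\sum_yZ(\{y\})}.$$
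Here $Z_{xy}$ keeps only the forests in which $x$ has root $y$. The second formula gives the stationary law when $K$ is irreducible.

These are ratios of polynomials with nonnegative coefficients and degree below $N$. We obtain the **comparison principle**: passing to a $\Lambda$-comparable kernel changes each stationary probability and each mean hitting time by a factor of at most $\Lambda^{2N}$.

**Perturbations.** An adapted process is a *$\Lambda$-perturbation of $K$* if
$$\Lambda^{-1}K(X_t,y)\le\Pr(X_{t+1}=y\mid\mathcal F_t)\le\Lambda K(X_t,y)\qquad\text{for all }t,y.$$
If this holds only on a finite interval, we continue the process with $K$ afterward. The next two lemmas are in the spirit of Tsitsiklis's order-of-magnitude estimates [8]. The second is a stability property in the sense of [21].

**Lemma 4.** *Every $\Lambda$-perturbation of $K$ satisfies $\mathbb E[\tau_B\mid\mathcal F_0]\le\Lambda^{2N}\mathbb E_{X_0}^K\tau_B$. If $M\ge\max\{1,\Lambda^{2N}\max_x\mathbb E_x^K\tau_B\}$, then*
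$$\Pr(\tau_B>t\mid\mathcal F_0)\le2^{1-t/(3M)} .$$
*These bounds sum over $t\ge0$ to at most $12M$.*

*Proof.* We use policy improvement. In the compact set of kernels $\Lambda$-comparable to $K$, choose $K'$ maximizing $\sum_xf(x)$, where $f(x)=\mathbb E_x^{K'}\tau_B$.

Every probability row $k$ that is $\Lambda$-comparable to $K(x,\cdot)$, with $x\notin B$, satisfies $1+k\cdot f\le f(x)$. Otherwise, substituting this row into $K'$ gives a kernel $K''$ with $1+K''f\ge f$ off $B$, strictly at $x$. Iterating this inequality shows that $K''$ has a larger sum of hitting times, a contradiction.

Thus $f(X_{t\wedge\tau_B})+t\wedge\tau_B$ is a supermartingale. The comparison principle gives the mean bound. Markov's inequality, applied on successive blocks of length $\lceil2M\rceil\le3M$, gives the tail bound. Its sum is at most $2(1+3M/\ln2)\le12M$. ∎

**Lemma 5.** *Let $K$ be irreducible with stationary law $\pi$. There are $C$ and $p$, depending only on $N$, such that every $\Lambda$-perturbation of $K$ started at $z$ satisfies*
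$$\Pr(X_t=x)\le C\Lambda^p\,\pi(x)/\pi(z)\qquad\text{for all }t,x.$$

*Proof.* The marginal laws evolve by the kernels $K_t(x,y)=\Pr(X_{t+1}=y\mid X_t=x)$, where we use the row of $K$ if $\Pr(X_t=x)=0$. These kernels are $\Lambda$-comparable to $K$.

Set $C_0=1$ and $C_k=12N\Lambda^{2N+2}C_{k-1}^2$. We prove the following claim by induction on $k=|W|<N$.

> If $b\ge0$ and $\nu_t\ge0$ are row vectors on $W$ with $\nu_0=0$ and $\nu_{t+1}\le\nu_tK_t^W+b$, then $\nu_t\le C_k\,bG^W$.

The case $k=0$ is empty. By monotonicity, we may assume equality in the recursion. Put $\nu=bG^W$, choose $y$ maximizing $G^W(y,y)$, and let $W'=W\setminus\{y\}$. Decomposing at the first visit to $y$ gives
$$\nu(y)=\lambda G^W(y,y),\qquad\lambda=b(y)+\sum_{x\in W'}(b|_{W'}G^{W'})(x)K(x,y).$$

Let $\nu_t'$ solve the same recursion on $W'$. By induction, the mass arriving at $y$ for the first time at step $t+1$ satisfies
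$$\lambda_{t+1}:=b(y)+\sum_{x\in W'}\nu_t'(x)K_t(x,y)\le\Lambda C_{k-1}\lambda .$$
Moreover,
$$\nu_t(y)=\sum_{u=1}^t\lambda_u\,(K_u^W\cdots K_{t-1}^W)(y,y).$$
Each matrix entry in this sum is at most the probability of staying in $W$ for $t-u$ steps. Since $G^W(x,x')\le G^W(x',x')\le G^W(y,y)$, all mean exit times from $W$ under $K$ are at most $NG^W(y,y)$. Lemma 4 therefore gives
$$\nu_t(y)\le C'\nu(y),\qquad C'=12N\Lambda^{2N+1}C_{k-1}.$$

On $W'$, we now have
$$\nu_{t+1}|_{W'}\le\nu_t|_{W'}K_t^{W'}+C'\Lambda b',\qquad b'=(b+\nu(y)K(y,\cdot))|_{W'} .$$
The identity $\nu=\nu K^W+b$ implies $b'G^{W'}=\nu|_{W'}$. A second use of the induction hypothesis gives $\nu_t\le C'\Lambda C_{k-1}\nu=C_k\nu$ on $W'$. This proves the claim.

Apply it with $W=\mathcal X\setminus\{z\}$ and $b=\Lambda K(z,\cdot)|_W$. Stationarity gives $bG^W=\Lambda\pi|_W/\pi(z)$, and the lemma follows. ∎

**Lemma 6.** *Let the rule be regular at $q$. Under $K=K_q^\epsilon$, the mean hitting time of $g$ is at most $C\epsilon^{-\Gamma(q)}$ from every starting point. The same holds for the hitting time of $(g,g)$ under $K\otimes K$.*

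*Proof.* Let $\pi=\pi_q^\epsilon$, $f(x)=\mathbb E_x\tau_g$ and $F(x,y)=\pi(x)K(x,y)$. Take consecutive values $v>v'$ of $f$, and put $B=\{f\ge v\}$. Since $f-Kf=1$ on $B$, stationarity gives
$$\pi(B)=\sum_{x\notin B,\,y\in B}F(x,y)f(y)-\sum_{x\in B,\,y\notin B}F(x,y)f(y)\ge(v-v')\sum_{x\in B,\,y\notin B}F(x,y).$$
Hence $v-v'\le C\epsilon^{U(B)-J(B)}\le C\epsilon^{-\Gamma(q)}$. Summing the fewer than $N$ gaps proves the first assertion.

For the second, we use a classical renewal estimate. Let $\tau^+$ be the return time of a chain started at $g$, and put $u_k=K^k(g,g)$. The renewal equation gives $u_k\ge\Pr(\tau^+\le k)\min_{j<k}u_j$. Using $\ln z\ge-(1-z)/z$ and Kac's formula $\mathbb E\tau^+=1/\pi(g)$, we obtain
$$u_k\ge\prod_{j=1}^k\Pr(\tau^+\le j)\ge\exp\Big(-\frac1{\pi(g)K(g,g)}\Big)\ge c_0>0 .$$
By (1) and (R3), $c_0$ can be chosen independently of $\epsilon$.

For $k=\lceil2\max f\rceil$, it follows that $K^k(x,g)\ge c_0/2$ for every $x$. Two independent copies thus reach $(g,g)$ in mean time at most $4k/c_0^2$. ∎
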